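# Analyst-Private Query Release via Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private mechanism that answers very many queries must coordinate its answers, and this coordination can reveal one analyst's queries to the others. Hsu, Roth and Ullman (2013) asked whether error $\tilde O(n^{-1/2})$ on $n$ records remains possible when an analyst's entire workload is protected against all other analysts, or when queries arrive online. We settle both questions for linear queries. If each analyst asks at most $b$ queries, the optimal worst-case error is

$$\tilde\Theta\big(\min\{b^{1/8}n^{-1/2},\ n^{-2/5}\}\big).$$

The upper bound is attained online, and the lower bound holds even offline. Protecting single queries online therefore costs only logarithmic factors, while protecting whole analysts changes the exponent from $1/2$ to $2/5$. Our mechanism treats analysts as the tasks of a private meta-learning problem.

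## 1 Introduction

*Private query release* lets a curator answer statistical questions about a sensitive database. Private multiplicative weights (Hardt and Rothblum, 2010) does so with error $\tilde O(n^{-1/2})$, where $\tilde O$ hides polylogarithmic factors, including those in the number of queries and the size of the data universe. It maintains a model of the database and spends privacy only on queries that the model gets wrong.

This model is shared by everyone who uses the database, and it records what they asked. The questions can themselves be sensitive, as when competing laboratories study the same patient registry. Dwork, Naor and Vadhan (2012) showed that some shared state is unavoidable, and introduced differential privacy (DP) *for the analyst*.

Hsu, Roth and Ullman (2013) gave the first mechanisms that protect an analyst when all the others collude. They obtained error $\tilde O(n^{-1/2})$ when a single query is protected and all queries are submitted in advance. Their error was $\tilde O(n^{-1/3})$ for protecting a whole analyst offline, and $\tilde O(n^{-2/5})$ for protecting a single query online. They asked whether $\tilde O(n^{-1/2})$ is achievable in these two cases. To our knowledge neither bound has been improved, and no lower bound has separated these problems from ordinary query release.

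We approach the question through the private meta-learning framework of Li, Khodak, Caldas and Talwalkar (2020). Their key observation is that the model a task *uses* need not be the one it *shares*. Only the shared one must be private, and the total within-task cost can be bounded through the regret of a meta-learner. We take the analysts to be the tasks and their queries to be the training examples. The cost of a task is its number of mistakes, which is what consumes the privacy budget of the database.

Our contributions are the following:

1. We give an online mechanism that protects whole analysts with error $\tilde O(n^{-2/5})$. This improves on the offline bound of $\tilde O(n^{-1/3})$.
2. We prove a matching lower bound, which answers the first question negatively.
3. We protect single queries online with error $\tilde O(n^{-1/2})$, which answers the second question positively.
4. We determine the optimal error, up to logarithmic factors, for every workload size between these extremes.

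### 1.1 Related Work

**Private Multi-Task Learning.** Privacy against all other participants is joint DP (Kearns et al., 2014), and we obtain it by the billboard argument of Hsu et al. (2014). Li et al. (2020) build on the regret-based analysis of Khodak et al. (2019). Their tasks add their own noise, whereas our curator is trusted and adds noise at the meta-level. Predicting with a shared term plus a task-specific term goes back at least to the multitask perceptron (Cavallanti et al., 2010).

**Private Online Learning.** Our meta-learner solves a private experts problem (see Asi et al., 2023), with the complication that each loss depends on the current prediction. We use tree aggregation (Dwork et al., 2010; Chan et al., 2011), the hyperbolic cosine potential of Pinelis (1994), and Maurey's sampling argument (Pisier, 1981). The privacy accounting follows Hardt and Rothblum (2010), Feldman and Zrnic (2021), and Cohen and Lyu (2023).

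**Lower Bounds.** Data privacy alone forces error $\Omega(n^{-1/2})$ (Dinur and Nissim, 2003). Our proof is a fingerprinting argument (Bun et al., 2014) in the score form of Cai et al. (2023). Aliakbarpour et al. (2025) use related attacks in private multitask learning. The new feature here is a single identity that traces both the records and the analysts.

## 2 Privacy in a Multi-Analyst Context

We describe the interaction, then the threats, and then the privacy notions that we study.

### 2.1 Online Query Release

A curator holds a database $D\in X^n$ over a finite universe $X$. A *linear query* is a function $q:X\to[-1,1]$, and $q(D)$ denotes its average over the records. At each step $t=1,\dots,k$, one analyst submits a query $q_t$ and receives an answer that only she sees. Each analyst submits at most $b$ queries, where $b=k$ is allowed. The *error* is the largest difference between an answer and the corresponding $q_t(D)$.

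Analysts may be interleaved arbitrarily, and may choose their queries adaptively from a finite class $\mathcal Q$. Our mechanism needs only an upper bound on $|\mathcal Q|$. In particular, it handles arbitrary non-adaptive sequences using the bound $2k$, which covers any two sequences being compared. In the *offline* setting all queries are submitted at once.

### 2.2 Threat Models

**Potential adversaries.** The curator is trusted. A record must be protected against all analysts together. An analyst must be protected against all other analysts together, even if they know $D$.

**Data to be protected.** We can hide one query or an analyst's whole workload. These correspond to the record-level and task-level guarantees of Li et al. (2020).

### 2.3 Differential Privacy for Records and Analysts

Two laws $\mathbb P,\mathbb P'$ are *$(\varepsilon,\delta)$-close* if $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for all events $E$, and the same holds with the laws exchanged.

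**Data privacy.** For any behavior of the analysts, and any two databases that differ in one record, the laws of the full transcript are $(\varepsilon,\delta)$-close.

**Analyst privacy.** Fix $D$ and an analyst $i$. An adversary controls the schedule and all other analysts, and sees their answers. For any two strategies of analyst $i$, the laws of the adversary's view are $(\varepsilon,\delta)$-close.

Offline, the second notion is the *one-analyst-to-many-analyst* privacy of Hsu et al. (2013). Their *one-query-to-many-analyst* privacy compares only workloads that differ in one query. Table 1 summarizes the bounds.

*Table 1: Error for linear queries with colluding analysts, for constant $\varepsilon$.*

| Protected unit | Arrival | Hsu et al. (2013) | This work |
|---|---|---|---|
| One query | Offline | $\tilde O(n^{-1/2})$ | $\tilde\Theta(n^{-1/2})$ |
| One query | Online | $\tilde O(n^{-2/5})$ | $\tilde\Theta(n^{-1/2})$ |
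| One analyst | Offline | $\tilde O(n^{-1/3})$ | $\tilde\Theta(n^{-2/5})$ |
| One analyst | Online | none | $\tilde\Theta(n^{-2/5})$ |

## 3 Analyst-Private Parameter-Transfer

### 3.1 Algorithm

The curator keeps a shared model that is private with respect to every analyst. For each analyst it also keeps a correction, which depends on her queries without any added noise and is used only for her answers.

Let $\alpha\le1$ be the target accuracy and $\bar b=\min\{b,\alpha^{-2}\}$. The other parameters are fixed in Setting A.1. By padding, assume $k=2^{L-1}$. Let $e_t$ be the indicator vector of the $L$ dyadic subintervals of $[k]$ that contain $t$. Each step produces an update $g_t\in\{0,\pm q_t\}$, and we write $G_t=\sum_{\tau\le t}g_\tau$, with $G_0=0$.

**The shared model.** Drawing a fresh sample from a multiplicative-weights distribution after each update would reveal too much. We instead keep a growing pool of *particles*, each located at a point of $X$. Define

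$$p_t(x)=\frac1{|X|}\Big(\sum_{\tau=0}^t e^{L\gamma G_\tau(x)}\Big)^{1/L},\qquad p_{-1}=0.$$

At the end of each step $t\ge0$, an independent Poisson number of particles with mean $m(p_t(x)-p_{t-1}(x))$ is born at each $x$. Particle $j$ has location $x_j$ and birth time $\tau_j$. For each dyadic interval $I$ it has a noisy sum

$$\tilde U_j(I)=\sum_{\tau\in I,\ \tau>\tau_j}g_\tau(x_j)+\xi_{j,I},\qquad \xi_{j,I}\sim\mathcal N(0,\sigma^2)\text{ independently}.$$

Let $\mathcal D_t$ be the partition of $\{1,\dots,t-1\}$ into maximal dyadic intervals. Let $c_I$ be the number of dyadic intervals strictly containing $I$. The shared model predicts

$$\phi_t(q)=\kappa\sum_{j:\tau_j<t}q(x_j)\sum_{I\in\mathcal D_t}c_I\,\tilde U_j(I).$$

**The correction.** Analyst $i$ has vectors $V_i(x)$, initially zero, indexed by dyadic intervals. With $F(v)=\cosh(\eta\|v\|_2)$, define

$$\Phi_i=\frac1{2|X|}\sum_xF(V_i(x)),\qquad \Delta_{i,t}(q)=\frac{\alpha\bar b}{2|X|}\sum_xq(x)\langle\nabla F(V_i(x)),e_t\rangle .$$

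She is *active* while $\Phi_i<1$ and *retired* afterwards. A retired analyst uses her own distribution $\pi_i$ on $X$, initially uniform.

> **Algorithm 1: Online analyst-private query release.**
>
> Create the particles of step $0$. For $t=1,\dots,k$, on query $q_t$ from analyst $i$:
>
> 1. Predict $v=\phi_t(q_t)+\Delta_{i,t}(q_t)$ if $i$ is active, and $v=\mathbb E_{\pi_i}q_t$ otherwise. Set $g_t=0$.
> 2. Draw $y=q_t(D)+\mathrm{Lap}(\alpha/(2\Lambda))$. If $|y-v|\le2\alpha$, answer $v$. Otherwise answer $y$ and declare a *mistake*.
> 3. On a mistake, let $f=\operatorname{sign}(y-v)\,q_t$. If $i$ is active, set $g_t=f$ and add $f(x)e_t$ to every $V_i(x)$. Otherwise update $\pi_i\propto\pi_ie^{\alpha f}$.
> 4. Create the new particles, and compute the noisy sums of all completed intervals.
> 5. If there have been $M$ mistakes in total, answer $0$ from now on.

### 3.2 Privacy Guarantees

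The database is accessed only in line 2, whose privacy cost is governed by the number of mistakes.

Until the cap in line 5 is reached, analysts affect one another only through the particles and their noisy sums. The retirement rule keeps $\|V_i(x)\|_2=\tilde O(\sqrt{\bar b})$ for every $x$. This limits an analyst's influence on both the sums and the birth rates. The privacy cost of that influence grows with the size of the pool, which we show stays $\tilde O(\alpha^{-2})$ over the entire run.

### 3.3 Accuracy Guarantees

The analysis rests on one regret inequality, (4) in Appendix A. Its left side adds three costs: the mistakes of active analysts, the number of retirements, and a term that is large whenever the pool has grown. Its right side depends only on the meta-learner.

The correction is what puts retirements on the left side. An analyst whose updates add up to a large vector has a correction that gained from following them, and this gain is charged to the meta-learner's regret. As a result there are $\tilde O(\sqrt{\bar b}/(\varepsilon\alpha^2))$ mistakes in total, however many analysts take part. Data privacy permits about $(\varepsilon\alpha n)^2$ mistakes. Balancing the two gives our main result, proved in Appendix A.

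**Theorem 3.1.** *Let $\varepsilon,\delta,\beta\in(0,1]$ and $\Lambda=\lceil\log_2(2^{11}k|X||\mathcal Q|/(\beta\delta))\rceil$. There is an online mechanism that is $(\varepsilon,\delta)$-data-private and $(\varepsilon,\delta)$-analyst-private, and that with probability at least $1-\beta$ has error*

$$O\left(\Lambda^4\min\left\{\frac{b^{1/8}}{(\varepsilon^3n^2)^{1/4}},\ \frac1{(\varepsilon^3n^2)^{1/5}}\right\}\right).$$

The second term does not depend on $b$, so it applies to unrestricted workloads. At the other extreme, we may give every query a fresh analyst identity and take $b=1$.

**Corollary 3.1.** *Any fixed sequence of $k$ linear queries can be answered online, with data privacy and one-query-to-many-analyst privacy, to error $\tilde O(\varepsilon^{-3/4}n^{-1/2})$.*

## 4 Lower Bounds

Theorem 3.1 has the optimal dependence on $n$ and $b$, up to logarithmic factors.

**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $b\ge\ln^3n$. Consider an offline mechanism for at most $n^{6/5}$ arbitrary linear queries, at most $b$ per analyst, on a universe of size $\lfloor n^{6/5}\rfloor$. Suppose it is $(1,1/n)$-data-private and $(1,1/n)$-analyst-private, and on every input has error at most $\alpha$ with probability at least $2/3$. Then*

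$$\alpha\ge\frac c{\ln n}\min\{b^{1/8}n^{-1/2},\ n^{-2/5}\}.$$

For $b<\ln^3n$, the bound of Dinur and Nissim (2003) already matches Theorem 3.1 up to logarithms.

The proof, in Appendix B, plants a hidden direction in both the database and the workloads. Each analyst's queries are orthonormal, so by themselves they reveal nothing about the direction of her vector of answers. The mechanism must learn that direction from the records or from the other analysts' queries. An integration by parts expresses its accuracy as exactly the sum of these two dependences. Data privacy bounds the first, and analyst privacy bounds the second.

## 5 Conclusions

Viewing analysts as tasks determines the cost of analyst privacy for linear queries up to logarithmic factors. Single queries can be protected online at the usual rate $n^{-1/2}$, while the rate for whole analysts is $n^{-2/5}$. We have not optimized the logarithms, and our lower bound does not track $\varepsilon$. Our guarantees for adaptive analysts depend on $\log|\mathcal Q|$. Hsu et al. (2013) also asked about non-linear queries, which we do not address.

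## References

- M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: Modeling and separations. AISTATS, 2025.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private online prediction from experts: Separations and faster rates. COLT, 2023.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv, 2023.
- G. Cavallanti, N. Cesa-Bianchi, C. Gentile. Linear algorithms for online multitask classification. JMLR, 2010.
- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
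- I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS, 2003.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- C. Dwork, M. Naor, S. Vadhan. The privacy of the analyst and the power of the state. FOCS, 2012.
- V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC, 2014.
- J. Hsu, A. Roth, J. Ullman. Differential privacy for the analyst via private equilibrium computation. STOC, 2013.
- M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: Incentives and privacy. ITCS, 2014.
- M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.
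- J. Li, M. Khodak, S. Caldas, A. Talwalkar. Differentially private meta-learning. ICLR, 2020. arXiv:1909.05830.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.

## A Proofs of Privacy and Accuracy Guarantees

**Setting A.1.** With $\Lambda$ as in Theorem 3.1 and $0<\alpha\le1$, set

$$\eta=\frac1{2\sqrt{\bar bL}},\qquad S=2\Lambda^{3/2}\sqrt{\bar b},\qquad \lambda=\frac{2\Lambda}\varepsilon,\qquad m=\frac{80\Lambda^4}{\alpha^2},\qquad P=1200m,$$

$$\sigma=2\lambda\Lambda S\sqrt P,\qquad \kappa=\frac\alpha{16\sigma\Lambda^2\sqrt P},\qquad \gamma=\frac1{64\sigma\Lambda^2},\qquad M=\Big\lfloor\frac{4\Lambda^2}{\alpha\gamma}\Big\rfloor+1 .$$

Then $\Lambda\ge\max\{L,11\}$, $\gamma\le1$, $\kappa PL\le\alpha/4$, and

$$\frac{\kappa m}{\Lambda^2}=\frac1{16\sqrt{15}\,\sigma\Lambda^2}>\gamma. \tag{1}$$

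Since $k+1\le2^L$, we also have

$$\max_{\tau\le t}e^{\gamma G_\tau(x)}\le|X|\,p_t(x)\le2\max_{\tau\le t}e^{\gamma G_\tau(x)}. \tag{2}$$

We realize the births with independent unit-rate Poisson processes $\Pi_x$ on $[0,\infty)$. The particles at $x$ after step $t$ are the points of $\Pi_x$ in $[0,mp_t(x)]$. This has the required law because $p_t$ is determined before the new parts of the processes are inspected. The *uncapped* algorithm is Algorithm 1 without line 5. Vector norms are Euclidean unless marked otherwise.

**Lemma A.1.** *In every execution, $\|V_i(x)\|\le S$ at all times. The updates $g_t(x)$ of any one analyst sum to at most $\sqrt LS$ in absolute value over any prefix of $[k]$. At a mistake of an active analyst $i$,*

$$\Delta_{i,t}(g_t)\ge\alpha\bar b\,(\Phi_i^{\rm new}-\Phi_i^{\rm old})-\alpha/4. \tag{3}$$

*Proof.* We have $\nabla^2F\preceq\eta^2F\cdot\mathrm{Id}$ and $F(v+w)\le e^{\eta\|w\|}F(v)$. An increment $w=g_t(x)e_t$ has $\eta\|w\|\le\eta\sqrt L\le1/2$. Taylor's theorem therefore gives

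$$F(v+w)\le F(v)+\langle\nabla F(v),w\rangle+\eta^2LF(v).$$

Summing over $x$, and using $\Phi_i^{\rm old}<1$ and $\eta^2L=1/(4\bar b)$, gives (3).

Also $\Phi_i^{\rm new}\le e^{1/2}<2$. Hence $F(V_i(x))\le4|X|$, and $\|V_i(x)\|\le\ln(8|X|)/\eta\le S$. A prefix sum is a sum of at most $L$ coordinates of $V_i(x)$, so Cauchy–Schwarz gives the remaining claim. ∎

**Lemma A.2.** *For any behavior of the analysts, with probability at least $1-4e^{-\Lambda}$ the uncapped algorithm has error at most $3\alpha$, makes fewer than $M$ mistakes, creates at most $P$ particles, and satisfies $\|p_k\|_1\le600$.*

*Proof.* We define four events, each of which fails with probability at most $e^{-\Lambda}$.

*(E1) Every Laplace variable has magnitude at most $\alpha$.* This fails with probability at most $ke^{-2\Lambda}$.

*(E2) Whenever $\|p_t\|_1\le600$, there are at most $P$ particles after step $t$.* The process $\exp(\text{number of particles}-(e-1)m\|p_t\|_1)$ is a martingale of mean one. Stop it before the first step with $\|p_t\|_1>600$. Markov's inequality bounds the failure probability by $e^{-600(3-e)m}$.

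*(E3) Number the particles in order of birth. For all $t\le k$, $q\in\mathcal Q$ and $J\le P$,*

$$\kappa\Big|\sum_{j\le J}q(x_j)\sum_{I\in\mathcal D_t}c_I\xi_{j,I}\Big|\le\alpha/8,$$

where particles that are never born contribute zero. The existence and location of particle $j$ do not depend on the Gaussian variables of particles $j,j+1,\dots$. For fixed $t$ and $q$, the sum is thus a martingale in $J$, with conditionally Gaussian increments of variance at most $\sigma^2\Lambda^3$. Its maximum absolute value exceeds $2\sigma\Lambda^2\sqrt P$ with probability at most $2e^{-2\Lambda}$. Take a union bound over $t$ and $q$.

For the last event, let $M_0=\lfloor2\Lambda/(\alpha\gamma)\rfloor$ and $K=\lceil8\Lambda^3/\alpha^2\rceil$. Let $\mathcal H$ consist of the functions

$$\tilde H(x)=\gamma\max_{0\le\tau\le k}\frac{M_0}K\sum_{l=1}^Kf_l(x)\mathbf 1\{t_l\le\tau\},\qquad t_l\in[k],\quad f_l\in\pm\mathcal Q\cup\{0\}.$$

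This family is deterministic, and $\ln|\mathcal H|\le K\ln(2k|\mathcal Q|+1)\le9\Lambda^4/\alpha^2$. Call a point of $\Pi_x$ *early for $\tilde H$* if $\tilde H(x)\ge4$ and the point lies in $[0,me^{\tilde H(x)-4}/|X|]$.

*(E4) Every $\tilde H\in\mathcal H$ whose expected number of early points is at least $m$ has at least $m/2$ of them.* By the Poisson lower tail, this fails with probability at most $|\mathcal H|e^{-m/8}\le e^{-\Lambda}$.

Assume from now on that all four events hold. The error bound follows from (E1).

**The regret inequality.** Fix $T\ge1$ with $\|p_{T-1}\|_1\le600$. Let $M_T$ count the mistakes of active analysts, and $R_T$ the retirements, through step $T$. For each particle born before $T$, put

$$u_j=\sum_{\tau_j<t\le T}g_t(x_j)e_t.$$

If $\tau\in I\in\mathcal D_t$, the dyadic intervals containing both $\tau$ and $t$ are exactly those strictly containing $I$. Thus $\langle e_\tau,e_t\rangle=c_I$. The noiseless contribution of particle $j$ to $\sum_{t\le T}\phi_t(g_t)$ is therefore

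$$\kappa\sum_{\tau_j<\tau<t\le T}g_\tau(x_j)g_t(x_j)\langle e_\tau,e_t\rangle\ge\frac\kappa2\big(\|u_j\|^2-LM_T\big).$$

By (E2), (E3) and $\kappa PL\le\alpha/4$,

$$\sum_{t\le T}\phi_t(g_t)\ge\frac\kappa2\sum_j\|u_j\|^2-\frac{\alpha M_T}4 .$$

Each $\Phi_i$ starts at its minimum value $1/2$, and is at least $1$ on retirement. By (3), the terms $\Delta_{i,t}(g_t)$ sum to at least $\alpha\bar bR_T/2-\alpha M_T/4$.

By (E1), each mistake of an active analyst satisfies $g_t(D)\ge\phi_t(g_t)+\Delta_{i,t}(g_t)+\alpha$. By (2), $\gamma G_T(x)\le\ln(600|X|)+1\le\Lambda$ for all $x$. Summing over these mistakes gives

$$\frac\alpha2\big(M_T+\bar bR_T\big)+\frac\kappa2\sum_j\|u_j\|^2\le G_T(D)\le\frac\Lambda\gamma. \tag{4}$$

**The pool stays small.** We have $\|p_0\|_1=1$. Suppose that $T$ is the first step with $\|p_T\|_1>600$. Then (4) applies, so $M_T\le M_0$. Let $H(x)=\gamma\max_{\tau\le T}G_\tau(x)$.

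Pad the list of the $M_T$ pairs $(t,g_t)$ with zero functions to length $M_0$, and sample $K$ entries independently and uniformly. For fixed $\tau\le T$ and $x$, Hoeffding's inequality shows that the resulting estimate of $\gamma G_\tau(x)$ errs by more than $1$ with probability at most $2e^{-K/(2\gamma^2M_0^2)}\le2e^{-\Lambda}$. Since $2k|X|e^{-\Lambda}<1$, some $\tilde H\in\mathcal H$ satisfies $\|H-\tilde H\|_\infty\le1$.

By (2), the total length of the intervals that define the early points of this $\tilde H$ is at least

$$m\Big(\frac1{|X|}\sum_xe^{\tilde H(x)-4}-1\Big)\ge m\big(300e^{-5}-1\big)\ge m .$$

So there are at least $m/2$ early points, by (E4).

An early point at $x$ is at most $me^{H(x)-3}/|X|\le mp_T(x)$, so it is a particle $j$ with $\tau_j\le T$. If $\tau_j\ge1$, the point exceeds $mp_{\tau_j-1}(x)$. Then (2) and $\gamma\le1$ give

$$\gamma\max_{\tau\le\tau_j}G_\tau(x)\le H(x)-2.$$

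This also holds if $\tau_j=0$, because $H(x)\ge3$. Hence some $t\in(\tau_j,T]$ has $G_t(x)-G_{\tau_j}(x)\ge2/\gamma$. This difference is a sum of at most $L$ coordinates of $u_j$, so $\|u_j\|^2\ge4/(\gamma^2\Lambda)$.

Now (4) yields $\kappa m/(\gamma^2\Lambda)\le\Lambda/\gamma$, contradicting (1). Thus $\|p_k\|_1\le600$, and (E2) bounds the number of particles.

**Counting mistakes.** Let $\hat D$ be the empirical distribution of $D$. At a mistake of a retired analyst, (E1) and Hoeffding's lemma show that $\mathrm{KL}(\hat D\|\pi_i)$ falls by

$$\alpha f(D)-\ln\mathbb E_{\pi_i}e^{\alpha f}\ge\alpha^2/2.$$

It starts at no more than $\ln|X|$, so she makes at most $\min\{b,2\Lambda/\alpha^2\}\le2\Lambda\bar b$ such mistakes. By (4) with $T=k$, the total number of mistakes is at most $2\Lambda(M_k+\bar bR_k)\le4\Lambda^2/(\alpha\gamma)<M$. ∎

Both privacy proofs use the following form of Rényi accounting.

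**Lemma A.3.** *Let $\mathbb P,\mathbb P'$ be laws of a finite sequence, with mutually absolutely continuous conditional laws. Let $\rho_t$ be the conditional likelihood ratio of entry $t$, and let $r_t=\ln\mathbb E_{\mathbb P}[\rho_t^\lambda\mid\text{past}]$ be finite. Then for every event $E$,*

$$\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+e^{-\Lambda}+\mathbb P\Big(\sum_tr_t>\Lambda\Big).$$

*Proof.* The variable $\prod_t\rho_t^\lambda e^{-r_t}$ has mean one, so it exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. If it does not, and $\sum_tr_t\le\Lambda$, then $\prod_t\rho_t\le e^{2\Lambda/\lambda}=e^\varepsilon$. ∎

We also use a consequence of the bound $e^x\le1+x+x^2$ on $[-1,1]$:

$$e^{\lambda z}-1+\lambda(e^{-z}-1)\le2\lambda^2z^2\qquad\text{whenever }\lambda|z|\le1. \tag{5}$$

**Lemma A.4.** *Algorithm 1 is $(\varepsilon,\delta)$-analyst-private.*

*Proof.* Fix $D$, an analyst $i$, and two strategies for her. Consider first the uncapped algorithm. We apply Lemma A.3 to the following sequence. Its first entry holds all Laplace variables and the coins of all analysts, and has the same law under both strategies. The remaining entries are the births and noisy sums, in chronological order.

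By induction on $t$, the queries, states, answers and updates of the other analysts are functions of this sequence, and these functions do not depend on the strategy of $i$. So the adversary's view is a post-processing of the sequence. Moreover, along any fixed sequence, the two executions differ only in the updates of analyst $i$. Lemma A.1 applies to both executions.

*Noisy sums.* A difference $w$ between the two conditional means contributes $\lambda(\lambda+1)w^2/(2\sigma^2)\le\lambda^2w^2/\sigma^2$ to $\sum_t r_t$. Fix a particle $j$.

- Intervals that end by $\tau_j$ have $w=0$.
- Intervals entirely after $\tau_j$ have $\sum w^2\le(2S)^2$, since their differences are coordinates of the difference between the two final vectors $V_i(x_j)$.
- At most $L$ intervals contain both $\tau_j$ and $\tau_j+1$. Each has $|w|\le4\sqrt LS$, by the bound on prefix sums.

Thus $P$ particles contribute at most $20P\lambda^2\Lambda^2S^2/\sigma^2=5$.

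*Births.* At step $0$ the two laws agree. For $t\ge1$, write $A=\sum_{\tau<t}e^{L\gamma G_\tau(x)}$ and $B=e^{L\gamma G_t(x)}$. Then

$$p_t(x)-p_{t-1}(x)=\frac B{L|X|}\int_0^1(A+\theta B)^{1/L-1}\,d\theta .$$

Each $G_\tau(x)$ differs by at most $2\sqrt LS$ between the executions. Hence the log-ratio $z$ of the two Poisson means satisfies

$$|z|\le4L^{3/2}\gamma S\le\frac1{\lambda\sqrt P}.$$

A Poisson variable with mean $\omega$ under $\mathbb P$ contributes exactly $\omega\big(e^{\lambda z}-1+\lambda(e^{-z}-1)\big)$, which is at most $2\omega/P$ by (5). If $\|p_k\|_1\le600$, these contributions sum to at most $1$.

On the event of Lemma A.2 we therefore have $\sum_tr_t\le6\le\Lambda$. The argument is symmetric in the two strategies, so the uncapped views are $(\varepsilon,5e^{-\Lambda})$-close. Under either strategy, the capped and uncapped runs agree except with probability $4e^{-\Lambda}$. The capped views are thus $(\varepsilon,20e^{-\Lambda})$-close, and $20e^{-\Lambda}\le\delta$. ∎

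**Lemma A.5.** *Let $\varepsilon_0=4\Lambda/(\alpha n)$. If $72\lambda^2\varepsilon_0^2M\le\Lambda$, then Algorithm 1 is $(\varepsilon,\delta)$-data-private.*

*Proof.* Fix all randomness except the Laplace variables. The transcript is then a function of the outcomes of line 2, where an outcome is either "no mistake" or the value $y$. Given the past, each outcome has log-likelihood ratio $z$ with $|z|\le\varepsilon_0$. The hypothesis and $M\ge\Lambda$ give $\lambda\varepsilon_0\le1$.

Let $\omega_t,\omega_t'$ be the conditional probabilities of a mistake under the two databases, and consider the outcome "no mistake". If $\omega_t\le1/4$, then $\omega_t'\le3/4$ and $|z|\le4|\omega_t-\omega_t'|\le8\varepsilon_0\omega_t$. If $\omega_t>1/4$, then $|z|\le\varepsilon_0\le8\varepsilon_0\omega_t$ as well. So this outcome has $z^2\le8\varepsilon_0^2\omega_t$, and overall

$$\mathbb E[z^2\mid\text{past}]\le9\varepsilon_0^2\omega_t.$$

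Since $\mathbb E[e^{-z}\mid\text{past}]=1$, inequality (5) gives $r_t\le18\lambda^2\varepsilon_0^2\omega_t$.

The process $\exp(\frac12\sum_t\omega_t-\text{number of mistakes})$ is a supermartingale, and there are at most $M$ mistakes. Hence $\sum_t\omega_t\le2(M+\Lambda)\le4M$, except with probability $e^{-\Lambda}$. Lemma A.3 completes the proof. ∎

**Proof of Theorem 3.1.** Setting A.1 gives $M=O\big(\Lambda^{19/2}\sqrt{\bar b}/(\varepsilon\alpha^2)\big)$. The hypothesis of Lemma A.5 therefore holds once

$$\alpha^4\varepsilon^3n^2\ge C\Lambda^{25/2}\min\{\sqrt b,\ 1/\alpha\}$$

for an absolute constant $C$. This is satisfied when $\alpha$ is a sufficiently large constant times the expression in the theorem. If that value exceeds $1$, answer every query with $0$. Otherwise run Algorithm 1 and apply Lemmas A.2, A.4 and A.5. ∎

## B Proof of the Lower Bound

Notation introduced here is local to this appendix, and $n$ is sufficiently large throughout.

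**Setting B.1.** Let $\ell=100\ln n$, and set

$$d=\min\big\{b,\lfloor(n/\sqrt\ell)^{4/5}\rfloor\big\},\quad s=\Big\lceil\frac{10n}{d^{3/4}\sqrt\ell}\Big\rceil,\quad r^2=\frac{\sqrt d}{2000s},\quad N=16sd,\quad K=Nr^2 .$$

Then $d\ge\ln^3n$, $r\le1$, $d\le K=d^{3/2}/125\le N$, $2N\le n^{6/5}$, and

$$\frac{r^2}d\ge\frac{d^{1/4}\sqrt\ell}{22000\,n}. \tag{6}$$

Fix a smooth function $\chi:\mathbb R\to[-\frac12,\frac12]$ with $|\chi'|\le1$ and $\chi(w)=w$ for $|w|\le\frac14$. We use the universe $[N]\times\{\pm1\}$, and $s$ analysts with $d$ queries each. Draw $u$ uniformly from the unit sphere of $\mathbb R^N$. Given $u$, draw the following independently.

- Each record $(x,y)$ has $x$ uniform and $\mathbb E[y\mid x]=\chi(\sqrt{N/\ell}\,u_x)$.
- Each analyst has a matrix $Q_i\in\mathbb R^{d\times N}$ with orthonormal rows. Its density with respect to Haar measure is proportional to $\|Q_iu\|^K$. Her queries are $q_{ij}(x,y)=y\,\chi(\sqrt{N/\ell}\,(Q_i)_{jx})$ for $j\in[d]$.

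Run a mechanism satisfying the hypotheses of Theorem 4.1. Let $a_i\in\mathbb R^d$ be the vector of answers to analyst $i$ scaled to unit length, or a fixed unit vector if all her answers are zero. Put $z_i=Q_iu$ and $\hat z_i=z_i/\|z_i\|$.

Given $u$, the variable $t_i=\|z_i\|^2$ has law $\mathrm{Beta}(\frac{d+K}2,\frac{N-d}2)$. The standard moment formulas give

$$\frac{r^2}2\le\mathbb Et_i\le2r^2,\qquad \frac{\operatorname{Var}t_i}{(\mathbb Et_i)^2}\le\frac2K,\qquad \mathbb E\frac{1-t_i}{t_i}=\frac{N-d}{d+K-2}\le\frac NK. \tag{7}$$

**Lemma B.1.** *If $\alpha\le r/(100\ell\sqrt d)$, then $\mathbb E\langle a_i,\hat z_i\rangle\ge1/4$ for every $i$.*

*Proof.* By rotation invariance, $u$ and every row of $Q_i$ are marginally uniform on the sphere. Each of their entries exceeds $\frac14\sqrt{\ell/N}$ in magnitude with probability at most $2e^{-\ell/32}$. There are at most $N^2$ such entries, so with probability $1-o(1)$ none does.

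In that case $\chi$ acts as the identity. Given $u$ and $Q_i$, the variable $\ell q_{ij}(D)$ then has mean $z_{ij}$ and variance at most $\ell/n$. By (6) and $d\ge\ln^3n$, we have $d\ell/n=o(r^2)$. So the vector $(\ell q_{ij}(D))_j$ is within $r/100$ of $z_i$ with probability $1-o(1)$. By (7) and Chebyshev's inequality, $\|z_i\|\ge r/2$ with probability $1-o(1)$.

If the mechanism is also accurate, then $\ell$ times the answer vector is within $r/50\le\|z_i\|/25$ of $z_i$, and so $\langle a_i,\hat z_i\rangle\ge0.99$. Hence

$$\mathbb E\langle a_i,\hat z_i\rangle\ge0.99\cdot\tfrac23-\tfrac13-o(1)\ge\tfrac14.\qquad∎$$

Define

$$h_i=\|z_i\|\,Q_i^\top\big(a_i-\langle a_i,\hat z_i\rangle\hat z_i\big),\qquad h=\sum_ih_i .$$

Then $h_i$ is orthogonal to both $u$ and $Q_i^\top z_i$, and $\|h_i\|^2\le t_i$. Define the scores of analyst $i$ and of record $(x_l,y_l)$ by

$$\psi_i=K\Big(\frac{Q_i^\top z_i}{t_i}-u\Big),\qquad \zeta_l=\nabla_u\ln\Big(1+y_l\,\chi\big(\sqrt{N/\ell}\,u_{x_l}\big)\Big).$$

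**Lemma B.2.** *We have*

$$(d-1)\sum_{i=1}^s\mathbb E\langle a_i,\hat z_i\rangle=\sum_{i=1}^s\mathbb E\langle h-h_i,\psi_i\rangle+\sum_{l=1}^n\mathbb E\langle h,\zeta_l\rangle .$$

*Proof.* Condition on the matrices, the records and the answers. The mechanism does not see $u$, and the normalizing constant of the density of $Q_i$ does not depend on $u$. So the conditional density of $u$ on the sphere is proportional to

$$f(u)=\prod_i\|Q_iu\|^K\prod_l\Big(1+y_l\,\chi\big(\sqrt{N/\ell}\,u_{x_l}\big)\Big).$$

As a function of $u$, the field $h_i$ is orthogonal to $u$ and homogeneous of degree one. Its spherical divergence therefore equals its Euclidean divergence. Since $Q_iQ_i^\top=\mathrm{Id}$, this is

$$\operatorname{div}_z\Big(\|z\|a_i-\frac{\langle a_i,z\rangle z}{\|z\|}\Big)\Big|_{z=z_i}=-(d-1)\langle a_i,\hat z_i\rangle .$$

The field $fh$ is continuously differentiable because $K\ge2$, so its divergence integrates to zero over the sphere. This gives $-\mathbb E\operatorname{div}h=\mathbb E\langle h,\nabla\ln f\rangle$. Up to a multiple of $u$, the gradient $\nabla\ln f$ equals $\sum_i\psi_i+\sum_l\zeta_l$. Finally, $\langle h_i,\psi_i\rangle=0$. ∎

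The last step matters because analyst privacy does not constrain how $a_i$ depends on $Q_i$. That dependence has dropped out of the identity.

**Lemma B.3.** *We have $\mathbb E\langle h-h_i,\psi_i\rangle\le18r\sqrt{2Ks}$ and $\mathbb E\langle h,\zeta_l\rangle\le36r\sqrt{s/\ell}$.*

*Proof.* **The size of $h$.** The vector $h_i$ lies in $E_i=\operatorname{rowspace}(Q_i)\cap u^\perp$. Let $\Gamma\le s$ be the least number such that $\|\sum_iw_i\|^2\le\Gamma\sum_i\|w_i\|^2$ for all $w_i\in E_i$.

Given $u$ and the $t_i$, the $E_i$ are independent uniform $(d-1)$-dimensional subspaces of $u^\perp$. We may realize them as the row spaces of the blocks of an $s(d-1)\times(N-1)$ standard Gaussian matrix. For $p\le p'$, all singular values of a $p\times p'$ standard Gaussian matrix lie within $\sqrt p+\tau$ of $\sqrt{p'}$, except with probability $2e^{-\tau^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $\tau=\sqrt{N-1}/4$ bounds the condition number by $3$, in which case $\Gamma\le9$. So the conditional expectation of $\Gamma$ is at most $10$.

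Put $H^2=\Gamma\sum_it_i$. By (7), $\mathbb EH^2\le20sr^2$. Whatever the answers are, both $\|h\|$ and $\|h-h_i\|$ are at most $H$.

**The scores.** Given $u$, each score $\psi$ has mean zero and satisfies

$$\mathbb E\|\psi\|^2\le N\nu,\qquad \mathbb E\langle w,\psi\rangle^2\le\nu\|w\|^2\quad\text{for all }w,$$

with the following values of $\nu$.

- For $\psi_i$, take $\nu=2K$. This score is rotation invariant in $u^\perp$, and $\|\psi_i\|^2=K^2(1-t_i)/t_i$ has mean at most $KN$ by (7).
- For $\zeta_l$, take $\nu=4/\ell$. This score is supported on the uniformly random coordinate $x_l$, where its magnitude is at most $2\sqrt{N/\ell}$.

**Using privacy.** Suppose that real variables $Z,Z'$ have $(1,\delta)$-close laws and magnitude at most $B$. Integrating the tails of their positive and negative parts gives

$$\mathbb EZ\le\mathbb EZ'+2\,\mathbb E|Z'|+2\delta B. \tag{8}$$

Let $(w,\psi)$ be either $(h-h_i,\psi_i)$ or $(h,\zeta_l)$. Rerun the mechanism with $Q_i$, respectively record $l$, replaced by an independent copy given $u$. Let $w'$ be the vector computed like $w$ from the new answers.

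Condition on $u$ and on both inputs. The vector $h-h_i$ uses only the answers of analysts other than $i$. So analyst privacy, respectively data privacy, lets us apply (8) with $Z=\langle w,\psi\rangle$, $Z'=\langle w',\psi\rangle$, $B=H\|\psi\|$ and $\delta=1/n$.

Now average over the conditioning. Given $u$, the vector $w'$ is independent of $\psi$. Hence $\mathbb EZ'=0$ and $\mathbb E|Z'|\le\sqrt{\nu\,\mathbb EH^2}$. By Cauchy–Schwarz, $\mathbb EB\le\sqrt{N\nu\,\mathbb EH^2}$. Since $\delta\sqrt N\le1$,

$$\mathbb E\langle w,\psi\rangle\le4\sqrt{\nu\,\mathbb EH^2}\le18r\sqrt{\nu s}.\qquad∎$$

**Proof of Theorem 4.1.** Suppose that $\alpha\le r/(100\ell\sqrt d)$. Lemmas B.1–B.3 and the choices in Setting B.1 give

$$\frac{sd}5\le\frac{s(d-1)}4\le18sr\sqrt{2Ks}+36nr\sqrt{s/\ell}\le102\,s^2r^2\sqrt d+\frac{nd^{1/4}}{\sqrt\ell}\le0.051\,sd+0.1\,sd,$$

which is a contradiction. By (6), it follows that

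$$\alpha>\frac r{100\ell\sqrt d}=\Omega\Big(\frac{d^{1/8}}{\ell^{3/4}\sqrt n}\Big)=\Omega\Big(\frac1{\ln n}\min\{b^{1/8}n^{-1/2},\ n^{-2/5}\}\Big).\qquad∎$$
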